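\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The size of monotone neural networks:\\ an elementary proof of exponential separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mikulincer and Reichman proved that some monotone functions on $[0,1]^d$ can be approximated by threshold networks of polynomial size, but need exponential size once the weights must be non-negative. Their proof transfers a theorem of Tardos from circuits to networks. We give a short direct proof that quotes no circuit lower bound. The hard function is a minimum of linear functions. The lower bound comes from one greedy procedure that grows a forest, and the upper bound from a perceptron-type iteration. The only outside facts we use are Gaussian elimination and the simulation of algorithms by circuits.
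\end{abstract}

\section{Introduction}
A neural network with non-negative weights and a non-decreasing activation always computes a monotone function: increasing an input coordinate cannot decrease the output. Such networks are called \emph{monotone}. They are a natural model for a quantity that is known to be monotone, and one would like to know what the restriction costs.

Mikulincer and Reichman \cite{MR} answered this for the threshold activation. The cost in depth is small, since four layers can fit any monotone data. The cost in size can be exponential in the dimension. The first result is a short construction. The second, which is our subject, has a much heavier proof. It starts from Tardos's gap between monotone and general circuits \cite{Tardos}, which rests on the lower bounds of Razborov and Alon--Boppana \cite{Razborov,AB} and on the ellipsoid method. It then uses the Beimel--Weinreb simulation of weighted threshold gates \cite{BW}, a harmonic extension to the solid cube, a sampling algorithm for this extension, and a derandomization. We prove the theorem without any of these results or steps.

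\subsection{Our contributions}
\paragraph{A direct proof of the separation}
We prove the separation theorem of \cite{MR} in the following form. It includes the smoothness, boundedness and polynomial Lipschitz constant that the example in \cite{MR} also has.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<\frac18$. For all sufficiently large $d$ there is a smooth, monotone, $\sqrt d$-Lipschitz function $h:[0,1]^d\to[0,1]$ with the following properties.
\begin{itemize}
\item If a monotone threshold network $N$ has $|N-h|<\frac12$ on all of $[0,1]^d$, then it has at least $e^{d^\alpha}$ neurons. The same holds for every non-decreasing activation.
\item For each fixed $\eps>0$, some general threshold network $N$ with $\mathrm{poly}(d)$ neurons has $|N-h|<\eps$ on all of $[0,1]^d$.
\end{itemize}
\end{theorem}

Two choices keep the proof short. First, the function is defined on real inputs from the start, and it is monotone and Lipschitz by inspection. There is nothing to extend, sample or derandomize. Second, the lower bound works on the weighted sums inside the network and uses only the order of their values. There is no need to convert the network to a Boolean circuit. The heart of the argument is Lemma~\ref{lem:shrink}.

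\paragraph{Interpolation}
For completeness we also prove the other main result of \cite{MR}. Here we only condense the verification, and the four-layer network is theirs. A data set $(x_i,y_i)_{i\in[m]}$, with distinct $x_i\in\RR^d$ and real $y_i$, is \emph{monotone} if $x_i\le x_j$ implies $y_i\le y_j$.

\begin{theorem}\label{thm:interp}
Every monotone data set of $m$ points in $\RR^d$ is interpolated by a monotone threshold network with $4$ layers and at most $(d+2)m$ neurons. If the points are totally ordered, then $2$ layers and $m$ neurons are enough.
\end{theorem}

\section{Related work}
Testing a monotone computation on cliques and colorings, and giving up on a few of them at each gate, goes back to Razborov \cite{Razborov} and Alon and Boppana \cite{AB}. Our lower bound is a form of Haken's bottleneck counting \cite{Haken}. Exponential bounds for circuits with monotone \emph{real} gates are due to Pudl\'ak \cite{Pudlak}, Haken and Cook \cite{HC}, and Jukna \cite{Jukna}. These works, like the later \cite{GGKS}, exploit the order that a real gate induces on the inputs.

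The closest work is Jukna's \cite{Jukna} (see also \cite[Chapter 9]{JuknaBook}), which proves a general two-sided criterion and applies it to Tardos's functions. Up to parameters, Lemma~\ref{lem:lower} is known from this literature. Keeping short certificates on both sides, and measuring the constraints on a coloring by a forest, are also ideas from these works and from the sunflower-free arguments of \cite{BU,AM}. What we add is an economical proof. Each input carries a single witness, so we need no approximating formulas and no general criterion. Both kinds of input are treated as transitive relations, so one procedure and one count handle both.

Separating cliques from colorings by a semidefinite program is Tardos's idea \cite{Tardos}. She rounds the Lov\'asz theta function. We use, without rounding, a reparametrization of the Frieze--Jerrum relaxation of maximum $k$-cut \cite{FJ}. We need only inverse-polynomial accuracy, so the relaxation method of Agmon \cite{Agmon} and Motzkin and Schoenberg \cite{MS} can replace the ellipsoid method.

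Recent work gives exponential gaps for functions with more elementary algorithms, such as matching \cite{CGRSS,Rao} and linear span \cite{Sheshadri}, and with better exponents than ours. Those proofs use sunflower or spread lemmas and concern AND/OR circuits, so a further transfer is needed to reach networks.

\section{Preliminaries and notation}
We write $[k]=\{1,\dots,k\}$, $[x]_i$ for a coordinate of $x$, $\|x\|$ for the Euclidean norm, $\one$ for the all-ones vector and $\one_S$ for the indicator vector of $S$. Vectors are ordered coordinatewise.

Networks are as in \cite{MR}. They are arranged in layers, and a neuron maps the output $z$ of the previous layer to $\sigma(\langle w,z\rangle+b)$. The last layer is a single neuron with no activation. A network is monotone if $\sigma$ is non-decreasing and every $w$ is non-negative. The biases are unrestricted. In a threshold network, $\sigma(t)$ is $1$ for $t\ge0$ and $0$ otherwise.

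We use two standard facts, both only for the upper bound.
\begin{itemize}
\item[(F1)] Given a symmetric rational matrix $M$, Gaussian elimination decides in polynomial time whether $M$ is positive semidefinite, and if not, finds a rational $v$ with $v^{\mathsf T}Mv<0$ \cite[Sections 1.4 and 9.3]{GLS}.
\item[(F2)] A polynomial-time computable function of bit strings has Boolean circuits of polynomial size \cite[Theorem 9.30]{Sipser}. On bits, AND, OR, NOT and the identity are single threshold neurons. So such a function is also computed by layers of threshold neurons of polynomial total size.
\end{itemize}

\section{Interpolation in one formula}\label{sec:interp}
\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Sort the data so that $y_1\le\dots\le y_m$, breaking ties arbitrarily, and set
\[
N(x)=y_1+\sum_{i=2}^m(y_i-y_{i-1})\,
\sigma\bigg(\sum_{j=i}^m\sigma\Big(\sum_{k=1}^d\sigma\big([x]_k-[x_j]_k\big)-d\Big)-1\bigg).
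\]
This is a monotone network with layers of sizes at most $dm$, $m$, $m-1$ and $1$. The outer threshold with index $i$ fires exactly when $x\ge x_j$ for some $j\ge i$. The sum therefore telescopes to $\max\{y_j:x_j\le x\}$ whenever this set is non-empty. At $x=x_i$ the maximum is $y_i$. If $x_1\le\dots\le x_m$, replace the outer threshold with index $i$ by $\sigma(\langle\one,x-x_i\rangle)$, which fires on $x_j$ exactly when $j\ge i$.
\end{proof}

Universal approximation follows. Given a continuous monotone $f$, cut $[0,1]^d$ into small equal cubes and label the lowest corner of each by the value of $f$ at its center. Then $N(x)$ is the value of $f$ at the center of a cube containing $x$, which is uniformly close to $f(x)$.

\section{Monotone networks can be exponentially larger}
The proof of Theorem~\ref{thm:main} has three parts.
\begin{itemize}
\item We define a monotone function $H$ that is large on cliques and zero on colorings.
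\item We show that no small monotone network ranks all cliques above all colorings.
\item We approximate $H$ by a small general network.
\end{itemize}
Throughout, $d$ is large and
\[
r=\big\lfloor d^{1/8}/3\big\rfloor,\qquad c=4r^2,\qquad n=2c^2.
\]
Let $E$ be the edge set of the complete graph on $[n]$. Since $|E|\le512r^8\le d$, we may identify $E$ with a set of input coordinates and regard $\RR^E$ as a subspace of $\RR^d$.

A \emph{clique} is the set $A\subseteq E$ of edges inside some set of $2c$ vertices. A \emph{coloring} is the set $B\subseteq E$ of edges that are monochromatic under some map $[n]\to[c]$. Random cliques and colorings come from choosing the vertex set, or the map, uniformly. The corresponding inputs are
\[
x_A=\one_A\qquad\text{and}\qquad x_B=\one_{E\setminus B}.
\]

\subsection{The hard function}
\begin{definition}
Let $K$ be the compact convex set of all $y\in[0,1]^E$ such that
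\begin{equation}\label{eq:K}
\sum_{i\in[n]}[v]_i^2+2\sum_{ij\in E}[y]_{ij}[v]_i[v]_j\ \ge\ \frac1c\langle\one,v\rangle^2
\qquad\text{for every }v\in\RR^n.
\end{equation}
For $x\in\RR^d$ define
\[
H(x)=\min_{y\in K}\langle x,y\rangle.
\]
\end{definition}

\begin{lemma}\label{lem:H}
The set $K$ is non-empty, and $H$ is monotone and $\sqrt d$-Lipschitz. Moreover, $H(x_B)=0$ for every coloring $B$, and $H(x_A)\ge c$ for every clique $A$.
\end{lemma}
\begin{proof}
For $y=\one_B$ the left side of \eqref{eq:K} is $\sum_C(\sum_{i\in C}[v]_i)^2$, summed over the $c$ color classes $C$. So $\one_B\in K$ by Cauchy--Schwarz, and $H(x_B)=0$. For a clique $A$ and any $y\in K$, let $v$ be the indicator of the vertices of $A$. Then \eqref{eq:K} reads $2c+2\langle x_A,y\rangle\ge4c$, so $H(x_A)\ge c$. Finally, $H$ is a minimum of monotone $\sqrt d$-Lipschitz functions.
\end{proof}

\subsection{Small monotone networks confuse cliques and colorings}
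For a forest $F\subseteq E$, let $\overline F\subseteq E$ be the set of pairs of vertices joined by a path in $F$. The next lemma lists what cliques and colorings have in common.

\begin{lemma}\label{lem:forest}
Let $F$ be a forest. Then $|\overline F|\le|F|^2$, and every clique or coloring that contains $F$ contains $\overline F$. A random clique contains $F$ with probability at most $c^{-|F|}$, and so does a random coloring.
\end{lemma}
\begin{proof}
A path in a forest is determined by its first and last edges, which gives the first claim. The second holds because cliques and colorings are disjoint unions of complete graphs. The forest touches at least $|F|$ vertices, and a random clique contains all of them with probability at most $(2c/n)^{|F|}=c^{-|F|}$. For colorings, root each tree of $F$. Each of the $|F|$ non-root vertices must repeat the color of its parent, and this has probability $c^{-|F|}$.
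\end{proof}

We will go through the network one addition at a time, discarding a few cliques and colorings at each step. Those not yet discarded are called \emph{survivors}.

\begin{definition}
Let $g:[0,1]^d\to\RR$. A \emph{witness} for a surviving clique $A$ is a subset of $A$ that meets every surviving coloring $B$ with $g(x_A)>g(x_B)$. A witness for a surviving coloring $B$ is a subset of $B$ that meets every surviving clique $A$ with $g(x_A)>g(x_B)$. We call $g$ \emph{$k$-witnessed} if every survivor has a witness with at most $k$ edges.
\end{definition}

Three properties follow from the definition.
\begin{itemize}
\item[(a)] Constants and coordinates are $1$-witnessed. For a constant take empty witnesses. For $g(x)=[x]_e$, the inequality $g(x_A)>g(x_B)$ means $e\in A\cap B$, so take $A\cap\{e\}$ and $B\cap\{e\}$.
\item[(b)] If $g_1,g_2$ are $k$-witnessed and $\varphi:\RR^2\to\RR$ is monotone, then $g=\varphi(g_1,g_2)$ is $2k$-witnessed. Indeed, $g(x_A)>g(x_B)$ forces $g_i(x_A)>g_i(x_B)$ for some $i$, so take the union of the two witnesses.
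\item[(c)] A $k$-witnessed function stays $k$-witnessed after further discarding.
\end{itemize}
The key step is to undo the doubling in (b).

\begin{lemma}\label{lem:shrink}
A $2r^2$-witnessed function $g$ can be made $r^2$-witnessed by discarding a set of cliques and a set of colorings, each of probability at most $2^{-r}$.
\end{lemma}
\begin{proof}
In this proof, ``surviving'' refers to the state before the new discards. Fix a witness of size at most $2r^2$ for each survivor. For each forest $F$, consider the surviving colorings $B$ disjoint from $\overline F$. If there are any, fix one with the smallest value of $g(x_B)$ and call it $B_F$.

Given a surviving clique $A$, we grow a forest $F\subseteq A$, starting from $F=\emptyset$. By Lemma~\ref{lem:forest}, $\overline F\subseteq A$. If $\overline F$ is a witness for $A$, stop. Otherwise some surviving $B$ disjoint from $\overline F$ has $g(x_A)>g(x_B)$, and hence $g(x_A)>g(x_{B_F})$. So the fixed witness of $B_F$ contains an edge $e\in A$. As $e\in B_F$, we have $e\notin\overline F$, so $F\cup\{e\}$ is a larger forest inside $A$. Add $e$ to $F$ and repeat. If $F$ reaches $r$ edges, discard $A$.

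A clique that is not discarded ends with a witness $\overline F$ of size at most $r^2$. At each step, the new edge comes from a list of at most $2r^2$ edges that \emph{depends on $F$ and not on $A$}. So, over all cliques together, at most $(2r^2)^r$ forests with $r$ edges are reached. Every discarded clique contains one of them. By Lemma~\ref{lem:forest}, the discarded cliques have probability at most
\[
(2r^2)^r c^{-r}=2^{-r}.
\]
For colorings, exchange the two roles. In place of $B_F$, use a surviving clique $A_F$ that has the largest value of $g$ among those disjoint from $\overline F$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $N$ be a monotone network with $s$ neurons such that $N(x_A)>N(x_B)$ for all cliques $A$ and colorings $B$. Then $s(s+d)>2^{r-1}$.
\end{lemma}
\begin{proof}
Evaluate each neuron by starting from its bias and adding its weighted inputs one at a time, applying the activation together with the last addition. This computes $N$ from constants and coordinates in at most $s(s+d)$ steps. Each step applies a monotone function to two earlier values.

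Start with all cliques and colorings surviving, and apply (b) and Lemma~\ref{lem:shrink} at each step. By (a), (c) and induction, every function computed is $r^2$-witnessed, including $N$.

Suppose $s(s+d)\le2^{r-1}$. Then the survivors of each kind have probability at least $\frac12$. Take a surviving clique and its witness for $N$, of size at most $r^2$. By the hypothesis on $N$, this witness meets every surviving coloring. But it meets a random coloring with probability at most $r^2/c=\frac14$, a contradiction.
\end{proof}

\subsection{Small general networks approximate $H$}
The next lemma solves a semidefinite program to low accuracy. We prove it directly, so that no theorem on convex optimization is needed.

\begin{lemma}\label{lem:algorithm}
Given an integer $q\ge1$ and $x\in\{0,\frac1q,\dots,1\}^d$, one can compute in time $\mathrm{poly}(d,q)$ a multiple $t$ of $\frac1q$ with $H(x)\le t\le H(x)+\frac2q$.
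\end{lemma}
\begin{proof}
We work in $\RR^E$. The set $K$ contains the ball of radius $\frac14$ around $\frac12\one_E$. Indeed, at the center the left side of \eqref{eq:K} equals $\frac12\|v\|^2+\frac12\langle\one,v\rangle^2$. By Cauchy--Schwarz, moving $y$ a distance of at most $\frac14$ changes it by at most $\frac12\|v\|^2$.

For $t\ge0$ let $K_t=\{y\in K:\langle x,y\rangle\le t\}$, and let $y^*$ attain $H(x)$. If $t<H(x)$, then $K_t$ is empty. If $t\ge H(x)+\frac1q$, then $K_t$ contains $(1-\frac1{dq})y^*+\frac1{dq}K$, because $\langle x,y\rangle\le d$ on $K$. In that case $K_t$ contains a ball of radius $\rho=\frac1{4dq}$.

Search for a point of $K_t$ as follows, starting at $y=0$. While $y\notin K_t$, find a defining linear inequality of $K_t$ that $y$ violates, using (F1) for the family \eqref{eq:K}. Write it as $\langle u,\cdot\rangle\ge\beta$ with $\|u\|=1$. Replace $y$ by $y+\rho u$, rounded to the grid of spacing $\rho^2/(6d^2)$ with an error of norm at most $\gamma=\rho^2/(6d)$. Allow at most $2d/\rho^2$ moves. All iterates have $O(\log(dq))$ bits per coordinate, so the search takes polynomial time.

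Suppose $K_t$ contains the ball of radius $\rho$ around $z$. Initially $\|z-y\|^2\le d$. At each move, $z-\rho u$ satisfies the inequality that $y$ violates. Hence $\langle u,z-y\rangle\ge\rho$, and
\[
\|z-(y+\rho u)\|^2\le\|z-y\|^2-\rho^2.
\]
Rounding adds at most $2\gamma\sqrt d+\gamma^2\le\rho^2/2$. Each move therefore lowers $\|z-y\|^2$ by at least $\rho^2/2$, and the search succeeds.

Run the search for $t=0,\frac1q,\frac2q,\dots$ and return the first $t$ for which it succeeds. Then $H(x)\le t\le H(x)+\frac2q\le d+2$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $1$-Lipschitz $\psi:\RR\to\RR$ and every $\eps>0$, some threshold network $N$ with $\mathrm{poly}(d,1/\eps)$ neurons has $|N-\psi\circ H|<\eps$ on $[0,1]^d$.
\end{lemma}
\begin{proof}
Let $q=\lfloor(d+2)/\eps\rfloor+1$, and let $\tilde x$ be $x$ with each coordinate rounded down to a multiple of $\frac1q$. The first layer consists of the neurons $\sigma([x]_i-j/q)$ for $i\in[d]$ and $j\in[q]$, which write $\tilde x$ in unary. By (F2), polynomially many further neurons run Lemma~\ref{lem:algorithm} on $\tilde x$ and produce, for each possible answer $t$, a bit that says whether $t$ was returned. Give this bit the weight $\psi(t)$ in the last layer. Since $|H(x)-H(\tilde x)|\le d/q$, the error is at most $(d+2)/q<\eps$.
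\end{proof}

\subsection{Completing the proof}
Lemmas~\ref{lem:H}, \ref{lem:lower} and \ref{lem:upper} already give both items of Theorem~\ref{thm:main} for $H$ itself. We modify $H$ only to make it smooth and $[0,1]$-valued.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi$ be smooth, non-decreasing and $1$-Lipschitz, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Let $Z$ be a random vector with a smooth density supported in $[0,d^{-2}]^d$, and set
\[
h(x)=\psi\big(\EE\,H(x+Z)\big).
\]
By Lemma~\ref{lem:H}, $h$ is smooth, monotone and $\sqrt d$-Lipschitz, and $H(x)\le\EE\,H(x+Z)\le H(x)+\frac1d$. As $c\ge4$, we get $h(x_A)=1$ for all cliques and $h(x_B)=0$ for all colorings.

A monotone network with $|N-h|<\frac12$ therefore has $N(x_A)>\frac12>N(x_B)$. By Lemma~\ref{lem:lower} it has more than $2^{(r-1)/2}-d$ neurons, which exceeds $e^{d^\alpha}$ for large $d$.

For the second item, note that $|h-\psi\circ H|\le\frac1d$. If $d\ge2/\eps$, apply Lemma~\ref{lem:upper} with accuracy $\eps/2$. In the finitely many smaller dimensions, the grid network of Section~\ref{sec:interp} has size bounded in terms of $\eps$ alone.
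\end{proof}

\section{Conclusion}
The exponential cost of non-negative weights can be proved directly on the network. Each addition at most doubles the size of a witness, and a greedy forest shrinks it again at the price of an exponentially small fraction of the inputs. The argument never uses the magnitude of the weights or the shape of the activation. So the lower bound also covers monotone sigmoid networks, which the Boolean simulation in \cite{MR} did not reach.

We chose the parameters for simplicity and did not optimize the exponent $\frac18$. The general network of Lemma~\ref{lem:upper} is deep, and it would be interesting to find an equally short separation in which it is shallow.

\begin{thebibliography}{99}
\small
\bibitem{Agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6 (1954), 382--392.
\bibitem{AB} N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7 (1987), 1--22.
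\bibitem{AM} K. Amano and A. Maruoka. The potential of the approximation method. \emph{SIAM J. Comput.} 33 (2004), 433--447.
\bibitem{BW} A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. \emph{Inform. Process. Lett.} 97 (2006), 12--18.
\bibitem{BU} C. Berg and S. Ulfberg. Symmetric approximation arguments for monotone lower bounds without sunflowers. \emph{Comput. Complexity} 8 (1999), 1--20.
\bibitem{CGRSS} B. Cavalar, M. G\"o\"os, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
\bibitem{FJ} A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica} 18 (1997), 67--81.
\bibitem{GGKS} A. Garg, M. G\"o\"os, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory Comput.} 16 (2020), 1--30.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
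\bibitem{Haken} A. Haken. Counting bottlenecks to show monotone P $\ne$ NP. In \emph{Proc. 36th FOCS} (1995), 36--40.
\bibitem{HC} A. Haken and S. A. Cook. An exponential lower bound for the size of monotone real circuits. \emph{J. Comput. System Sci.} 58 (1999), 326--335.
\bibitem{Jukna} S. Jukna. Combinatorics of monotone computations. \emph{Combinatorica} 19 (1999), 65--85.
\bibitem{JuknaBook} S. Jukna. \emph{Boolean Function Complexity}. Springer, 2012.
\bibitem{MR} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
\bibitem{MS} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6 (1954), 393--404.
\bibitem{Pudlak} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic} 62 (1997), 981--998.
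\bibitem{Rao} A. Rao. Monotone circuit lower bounds from spread matchings. ECCC TR26-129, 2026.
\bibitem{Razborov} A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281 (1985), 798--801.
\bibitem{Sheshadri} K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.
\bibitem{Sipser} M. Sipser. \emph{Introduction to the Theory of Computation}, 3rd edition. Cengage, 2013.
\bibitem{Tardos} \'E. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica} 8 (1988), 141--142.
\end{thebibliography}

\end{document}
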